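\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{example}[thm]{Example}

\begin{document}
\title{Pruning Blockwise Frame Proximity Operators\\ to Doubly Logarithmic Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be an injective operator from a $d$-dimensional Hilbert space into a finite product of Euclidean spaces, and let $\Prox$ act on each factor by an arbitrary proximity operator that fixes zero. It is known that $T^\dagger\,\Prox\,T$ is a proximity operator for the norm $\|T\cdot\|$. We prove that, on the unit ball of this norm, it can be approximated within $\varepsilon$ by an operator of the same kind that uses only $O(d\,\varepsilon^{-2}\log(\log(3d)/\varepsilon))$ reweighted blocks. The double logarithm cannot be removed. For large $d$ and $(\log d)^{-1/12}\le\varepsilon\le 1/48$, there are a Parseval frame and a componentwise $\Prox$ for which $c\,d\,\varepsilon^{-2}\log\log d$ of the given components are needed, whatever linear synthesis is used. For soft shrinkage in a frame with $n$ elements, one weighted subframe of size $O(d\,\varepsilon^{-2}\log(\log(3n)/\varepsilon))$ gives an error of at most $\varepsilon\|Tx\|$ for all inputs $x$ and all thresholds.
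\end{abstract}

\section{Introduction}

Shrinkage in a redundant frame is a standard tool in signal and image processing. Hasannasab, Neumayer, Plonka, Setzer, Steidl and Geppert \cite{HNPSSG} showed that, for an injective operator $T$ with closed range and a proximity operator $\Prox$, the map
\begin{equation}\label{eq:op}
T^\dagger\,\Prox\,T
\end{equation}
is a proximity operator for the norm $\|T\cdot\|$. With componentwise $\Prox$, such maps became the layers of proximal neural networks \cite{HHNPSS}. The cost of evaluating \eqref{eq:op} grows with the number $n$ of frame elements, which may be far larger than the dimension $d$. We ask how much of this redundancy is needed to reproduce the operator.

For linear maps the answer is known. By a theorem of Batson, Spielman and Srivastava \cite{BSS}, $O(d/\varepsilon^2)$ reweighted frame elements reproduce the frame operator; see \cite{CNW} for general matrix products. Bounds linear in $d$ were recently found for some special nonlinear sums, namely for $\ell_1$-norms \cite{RR}, for eigenvalues of abelian Cayley graphs \cite{BKMT}, and for $p$-th powers with $p\le 2$ \cite{DK,Lin}. Wider classes, such as sums of norms and generalized linear models, have been treated by independent sampling at the price of powers of $\log d$ \cite{JLLS1,JLLS2,Lee}. These nonlinear results give relative errors for scalar sums and do not cover the vector-valued map \eqref{eq:op} with general $\Prox$. Moreover, independent sampling needs a redundancy of order $\log d$ already for repeated copies of an orthonormal basis.

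We show that the right order for \eqref{eq:op} lies strictly between these two. If $\Prox$ acts blockwise and fixes zero, then
\[
C\,\frac{d}{\varepsilon^2}\,\log\frac{\log (3d)}{\varepsilon}
\]
reweighted blocks suffice for accuracy $\varepsilon$ on the unit ball (Theorem~\ref{thm:prox}). The blocks may have any size, each may carry its own proximity operator, and no smoothness, symmetry or homogeneity is assumed. Conversely, $c\,d\,\varepsilon^{-2}\log\log d$ of the given components can be necessary when $d$ is large and $(\log d)^{-1/12}\le\varepsilon\le1/48$ (Theorem~\ref{thm:lower}). In this range, the worst-case redundancy after pruning is therefore exactly of order $\varepsilon^{-2}\log\log d$. The upper bound comes from a general theorem on sums of functions of quadratic growth (Theorem~\ref{thm:main}), which also applies to network layers with arbitrary Lipschitz activations. We prove existence of the weights and do not give an efficient algorithm.

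Two parts of the proof follow known schemes. We delete a fixed fraction of the terms repeatedly, as in \cite{RR}, and we use a localized form of the chaining argument of Rudelson and Talagrand \cite{Rud,TalBook}, see also \cite{Lee,vH}. The additional idea is a superposition argument. A minimax step replaces single inputs by mixtures of inputs whose energy is spread over many blocks. Within one range of amplitudes, many samples of such a mixture can be added with little interference. Their sum is almost dense, and chaining loses almost nothing on dense vectors. The different ranges are then decoupled by the proximity operators of the synthesis norm.

Section~\ref{sec:prelim} fixes the notation and collects the tools. In Section~\ref{sec:sums} we prove the general theorem. Section~\ref{sec:frames} applies it to \eqref{eq:op} and to frame soft shrinkage, and ends with the lower bound.

\section{Preliminaries}\label{sec:prelim}

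All Hilbert spaces are real and finite-dimensional. The letters $C,c$ denote positive absolute constants whose values may change. Let $T_i\colon\HH\to\KK_i$, $i=1,\dots,n$, be linear. We write $\|\cdot\|$ and $\BB$ for the norm and the closed unit ball of $\HH$, $|\cdot|$ for the norms of the $\KK_i$, and $\|\cdot\|_F$ for the Frobenius norm. Further, we use the seminorm
\[
\|z\|_\infty\coloneqq\max_i|T_iz|.
\]
Proximity operators are nonexpansive, and those on $\R$ are exactly the nondecreasing nonexpansive functions \cite{BC}. We recall \cite[Thm.~3.1]{HNPSSG}.

\begin{thm}\label{thm:source}
Let $T\colon\HH\to\KK$ be linear and injective, and let $\Prox$ be a proximity operator on $\KK$. Then $T^\dagger\,\Prox\,T$ is a proximity operator on $\HH_T$, the space $\HH$ with the norm $\|x\|_T\coloneqq\|Tx\|_\KK$.
\end{thm}

Throughout, $\xi$ is uniformly distributed on $\{-1,1\}^n$, and $\gamma$ is the standard Gaussian measure on $\HH$. Besides Hoeffding's inequality, we need the following results of Royen \cite{Roy} and Talagrand \cite{TalConc}.

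\begin{thm}\label{thm:tools}
i) For closed, convex, symmetric sets $D_1,\dots,D_n\subseteq\HH$ we have $\gamma(\bigcap_iD_i)\ge\prod_i\gamma(D_i)$.\\
ii) If $\Psi\colon\R^n\to\R$ is convex and $1$-Lipschitz and $\PP(\Psi(\xi)\le a)\ge\frac12$, then $\PP(\Psi(\xi)>a+u)\le2e^{-u^2/16}$ for all $u\ge0$.
\end{thm}

The next lemma uses the volumetric proof of the dual Sudakov inequality, see \cite{BLM}.

\begin{lemma}\label{lem:cover}
Let $k\ge1$.\\
i) If $\|T_i\|_F^2\le\delta$ for all $i$, then $\BB$ has a partition into at most $e^k$ sets of $\|\cdot\|_\infty$-diameter at most $16\sqrt{\delta\log(e+n/k)/k}$.\\
ii) For each linear map $A$ on $\HH$, the ball $\BB$ has a partition into at most $e^k$ sets of $\|A\cdot\|$-diameter at most $8\|A\|_F/\sqrt k$.
\end{lemma}

\begin{proof}
Let $D$ be closed, convex and symmetric with $\gamma(D)\ge e^{-k/2}$. For $z\in\sqrt k\,\BB$ we have $\gamma(z+D)\ge e^{-\|z\|^2/2}\gamma(D)\ge e^{-k}$. A maximal disjoint family of such translates thus has at most $e^k$ members, and the corresponding sets $z+2D$ cover $\sqrt k\,\BB$.

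For ii), take $D=\{z:\|Az\|\le2\|A\|_F\}$, which has measure at least $3/4$. For i), take $D=\{z:\|z\|_\infty\le t\}$ with $t^2=16\delta\log(e+n/k)$. Diagonalizing $T_i^*T_i$ gives $\int e^{|T_iz|^2/(4\delta)}d\gamma\le\sqrt2$. Hence $\gamma(|T_iz|>t)\le\frac14\min\{1,k/n\}$, and Theorem~\ref{thm:tools}~i) yields $\gamma(D)\ge e^{-k/2}$.
\end{proof}

We call a system of functions $f_i\colon\KK_i\to\R$, $i=1,\dots,n$, \emph{admissible} if
\[
f_i(0)=0,\qquad |f_i(u)-f_i(v)|\le(|u|+|v|)\,|u-v|\quad\text{for all }u,v\in\KK_i .
\]
In this case $|f_i(v)|\le|v|^2$, and the system $a_i^2f_i(\cdot/a_i)$ is admissible for all $a_i>0$.

\begin{example}\label{ex:adm}
The functions $f_i(v)=|v|^2$ are admissible. If the maps $\sigma_i$ are nonexpansive with $\sigma_i(0)=0$, then the functions $f_i(u,w)=\langle\sigma_i(u),w\rangle$ are admissible on the product spaces, since
$|f_i(u,w)-f_i(u',w')|\le|u-u'|\,|w|+|u'|\,|w-w'|$.
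\end{example}

\section{On sparse reweighting of nonlinear sums}\label{sec:sums}

In this section we assume the Bessel condition
\begin{equation}\label{eq:bessel}
\sum_{i=1}^n|T_iz|^2\le\|z\|^2\quad\text{for all }z\in\HH,
\end{equation}
and we fix $P\ge1$ admissible systems $(f_i^p)_i$, $p=1,\dots,P$. We first reduce the main result to a single deletion step, which is then proved in the two subsections that follow.

\subsection{Main Result}

\begin{thm}\label{thm:main}
Assume \eqref{eq:bessel} and $\sum_i\|T_i\|_F^2\le d$ for some $d\ge1$. For $0<\varepsilon\le\frac12$ there is a vector $s\in[0,\infty)^n$ with at most
\[
C\,\frac d{\varepsilon^2}\,\log\frac{P\log(3d)}{\varepsilon}
\]
nonzero entries such that, for all $z\in\BB$ and $p=1,\dots,P$,
\begin{equation}\label{eq:main}
\Bigl|\sum_i(s_i-1)|T_iz|^2\Bigr|\le\varepsilon,\qquad
\Bigl|\sum_i(s_i-1)f_i^p(T_iz)\Bigr|\le\varepsilon .
\end{equation}
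\end{thm}

By \eqref{eq:bessel}, the choice $d=\dim\HH$ is always possible. The deletion step reads as follows.

\begin{proposition}\label{prop:step}
Assume \eqref{eq:bessel} and $\|T_i\|_F^2\le\delta$ for all $i$, where $0<\delta\le\frac12$. Set
\[
q\coloneqq P^2\log^2(3n)/\delta,\qquad \eta\coloneqq\sqrt{\delta\log q}.
\]
Then there is $x\in[-1,1]^n$ with at least $n/4$ entries equal to $-1$ such that $|\sum_ix_if_i^p(T_iz)|\le C\eta$ for all $z\in\BB$ and all $p$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\HH\times\R$ define $T_i'(z,\tau)\coloneqq(T_iz,\tau\|T_i\|_F/\sqrt d)$. These operators satisfy \eqref{eq:bessel}. We let the $f_i^p$ ignore the new coordinate, and we add the system $|\cdot|^2$.

Start with $s_i=1$. Suppose that the current weights have $N\ge8d$ nonzero entries and satisfy $\sum_is_iT_i'^*T_i'\le2\,\Id$. The new coordinate shows that $\sum_is_i\|T_i\|_F^2\le2d$, so $\sum_is_i\|T_i'\|_F^2\le4d$. Hence at least $N/2$ indices with $s_i>0$ satisfy $s_i\|T_i'\|_F^2\le8d/N$. To these indices we apply Proposition~\ref{prop:step} with the operators $a_iT_i'$ and the functions $a_i^2f_i^p(\cdot/a_i)$, where $a_i^2=s_i/2$ and $\delta=4d/N$. Then we replace $s_i$ by $s_i(1+x_i)$.

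After this step at most $7N/8$ weights are nonzero. With $u\coloneqq N/d$ and $L\coloneqq\log(P\log(3d)/\varepsilon)$, each weighted sum changes on the unit ball by at most
\[
C\sqrt{(L+\log u)/u},
\]
because $\log(3N)\le u\log(3d)$. We repeat the step as long as $u>u_0\coloneqq C_1L/\varepsilon^2$. The values of $u$ decrease geometrically, so the changes add up to at most $C\sqrt{(L+\log u_0)/u_0}$. Since $\log u_0\le\log C_1+3L$, this is at most $\varepsilon$ for a large absolute constant $C_1$. In particular, the bound $\sum_is_iT_i'^*T_i'\le2\,\Id$ persists in every step.
\end{proof}

\subsection{Chaining and Superposition}

The first lemma is a version of Rudelson's estimate \cite{Rud} in which $\log n$ is replaced by $\log(e+n/k)$. We write $g=(g_i)_i$ and $\omega=(\omega_i)_i$.

\begin{lemma}\label{lem:chain}
Assume \eqref{eq:bessel} and $\|T_i\|_F^2\le\delta$ for all $i$. Let $g_i\colon\HH\to\R$ and $\omega_i\colon\HH\to[0,\infty)$ satisfy, for all $z,u\in\HH$,
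\[
|\omega_i(z+u)-\omega_i(z)|\le|T_iu|,\qquad |g_i(z+u)-g_i(z)|\le(\omega_i(z)+|T_iu|)\,|T_iu| .
\]
Let $R>0$, $\|\omega(z_0)\|_2\le R$, $k\ge1$ and $\ell\coloneqq\log(e+n/k)$. Then, with probability at least $1-e^{-2k}$,
\[
\sup_{z\in z_0+R\BB}|\langle\xi,g(z)\rangle|\le CR^2\sqrt{\delta\ell}+C\sqrt k\sup_{z\in z_0+R\BB}\|g(z)\|_2 .
\]
\end{lemma}

\begin{proof}
By translation and scaling we may assume $z_0=0$ and $R=1$. Then $\|\omega(z)\|_2\le2$ on $\BB$.

1.~Define
\[
\rho(z,z+u)\coloneqq\Bigl(\sum_i(\omega_i(z)+|T_iu|)^2|T_iu|^2\Bigr)^{1/2},
\]
so that $\|g(z)-g(z')\|_2\le\rho(z,z')$. We have
\begin{equation}\label{eq:quasi}
\rho(z',z)\le2\rho(z,z'),\qquad\rho(z,z'')\le3\rho(z,z')+3\rho(z',z'').
\end{equation}
The first inequality follows from the Lipschitz property of $\omega_i$. The second one holds because nonnegative numbers with $w\le w'+a$ satisfy $(w+a+b)(a+b)\le3(w+a)a+3(w'+b)b$.

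The sets $U(z,r)\coloneqq\{z'\in\HH:\rho(z,z')\le r\}$ are closed and convex. For $j\in\mathbb Z$ put $r_j\coloneqq2^{-j}\cdot64\sqrt{\delta\ell/k}$, and let $\pi_j(z)$ be the point of smallest norm in $U(z,r_j)$. For $z\in\BB$, the numbers $\|\pi_j(z)\|$ are nondecreasing in $j$ and at most $1$. Therefore
\[
\tau_j(z)\coloneqq\|\pi_{j+6}(z)\|^2-\|\pi_{j-5}(z)\|^2\quad\text{satisfies}\quad\sum_j\tau_j(z)\le11 .
\]

2.~We construct nested partitions $\mathcal A_0,\mathcal A_1,\dots$ of $\BB$ such that $\rho(z,z')\le r_j$ whenever $z,z'$ lie in the same cell of $\mathcal A_j$. Since $\rho(z,z')\le4\|z-z'\|_\infty$ on $\BB$, Lemma~\ref{lem:cover}~i) provides $\mathcal A_0$ with at most $e^k$ cells. In every cell $A$ we fix a point $z_A$.

Let $A\in\mathcal A_j$ and $y\coloneqq\pi_{j-3}(z_A)$. For $z\in A$ write $z^*\coloneqq\pi_{j+6}(z)$. By \eqref{eq:quasi}, we have $z^*\in U(z_A,r_{j-3})$ and $y\in U(z,r_{j-5})$. As $y$ has the smallest norm in the convex set $U(z_A,r_{j-3})$, this gives
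\[
\|z^*-y\|^2\le\|z^*\|^2-\|y\|^2\le\tau_j(z).
\]
Let $a_j(z)$ be the smallest integer $a\ge1$ for which $\tau=\tau_j(z)$ satisfies
\begin{equation}\label{eq:class}
48\sqrt{\delta/(ak)}\,\bigl(\sqrt\tau+\tau\sqrt\ell\bigr)\le r_{j+6}.
\end{equation}
Fix $a$, and let $\tau$ give equality in \eqref{eq:class}. Then $z^*\in y+\sqrt\tau\,\BB$ for all $z\in A$ with $a_j(z)=a$. We apply both parts of Lemma~\ref{lem:cover} to this ball, with $ak$ in place of $k$ and with the map $u\mapsto(\omega_i(y)T_iu)_i$, whose Frobenius norm is at most $2\sqrt\delta$. This splits the ball into at most $e^{2ak}$ pieces. If $v$ and $v+u$ lie in the same piece, then $\omega_i(v)\le\omega_i(y)+|T_i(v-y)|$ and \eqref{eq:bessel} imply
\[
\rho(v,v+u)\le\Bigl(\sum_i\omega_i(y)^2|T_iu|^2\Bigr)^{1/2}+3\sqrt\tau\,\|u\|_\infty\le r_{j+6}.
\]
We divide $A$ according to the value of $a_j(z)$ and the piece that contains $z^*$. By \eqref{eq:quasi}, two points of a new cell satisfy $\rho(z,z')\le30r_{j+6}\le r_{j+1}$.

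3.~For $A\in\mathcal A_j$, the number $b(A)\coloneqq1+a_0(z)+\dots+a_{j-1}(z)$ does not depend on $z\in A$, and
\[
\sum_{A\in\mathcal A_j}e^{-3kb(A)}\le e^{-2k}\Bigl(\sum_{a\ge1}e^{-ak}\Bigr)^j\le e^{-2k}\,(3/5)^j .
\]
Set $v_A\coloneqq g(z_A)$ if $j=0$, and otherwise $v_A\coloneqq g(z_A)-g(z_{A'})$ with the parent cell $A'$. By Hoeffding's inequality and a union bound, $|\langle\xi,v_A\rangle|\le\sqrt{10kb(A)}\,\|v_A\|_2$ holds for all cells, except with probability at most $5e^{-4k}\le e^{-2k}$.

Let $M\ge0$ be the smallest integer with $4^M\ge n/k$, so that $M\le C\ell$ and $\sqrt n\,r_M\le\sqrt k\,r_0$. For $z\in\BB$ we sum along the cells containing $z$ up to level $M$, and we bound the remainder by $\sqrt n\,r_M$. Since the $r_j$ decrease geometrically, we get
\[
|\langle\xi,g(z)\rangle|\le C\sqrt k\sup_\BB\|g\|_2+C\sqrt k\,r_0+C\sum_{j=0}^{M-1}r_j\sqrt{ka_j(z)} .
\]
The minimality of $a_j(z)$ gives $r_j\sqrt{ka_j(z)}\le r_j\sqrt k+C\sqrt\delta\,\bigl(\sqrt{\tau_j(z)}+\tau_j(z)\sqrt\ell\bigr)$. The claim follows from $\sum_j\tau_j(z)\le11$ and $\sum_{j=0}^{M-1}\sqrt{\tau_j(z)}\le\sqrt{11M}$.
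\end{proof}

The second lemma says that a function vanishing near zero is almost additive on independent vectors of small variance.

\begin{lemma}\label{lem:super}
Let $g\colon\KK\to\R$ be $\Lambda$-Lipschitz with $g(v)=0$ for $|v|\le\lambda/2$. Let $v_1,v_2,\dots$ be independent copies of a random vector $v$ with $\E|v|^2=m$, and set $V_K\coloneqq\sum_{l\le K}(v_l-\E v)$. If $K$ is a power of two, then
\[
\bigl|K^{-1}\E g(V_K)-\E g(v)\bigr|\le C\Lambda\lambda^{-2}\sqrt K\,m^{3/2}.
\]
\end{lemma}

\begin{proof}
For $|u|\ge|w|$, the defect $g(u+w)-g(u)-g(w)$ has modulus at most $2\Lambda|w|$, and it vanishes if $|u|\le\lambda/4$. For all $u,w$ it is thus bounded by $32\Lambda\lambda^{-2}(|u|^2|w|+|u||w|^2)$. Taking for $u,w$ two independent copies of $V_k$, we obtain
\[
\bigl|(2k)^{-1}\E g(V_{2k})-k^{-1}\E g(V_k)\bigr|\le32\Lambda\lambda^{-2}\sqrt k\,m^{3/2}.
\]
Taking $u=V_1$ and $w=\E v$, and using $|g(w)|\le4\Lambda\lambda^{-2}|w|^3$, we obtain $|\E g(V_1)-\E g(v)|\le68\Lambda\lambda^{-2}m^{3/2}$. It remains to sum over $k=1,2,4,\dots,K/2$.
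\end{proof}

\subsection{The Deletion Step}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Since $\sum_i|f_i^p(T_iz)|\le1$ on $\BB$, we may assume that $\eta\le1$ and that $\delta$ is below a small absolute constant. In particular, $q$ is large.

If $n<q^{15}$, we apply Lemma~\ref{lem:chain} on $\BB$ with $g_i=\frac12f_i^p(T_i\cdot)$, $\omega_i=|T_i\cdot|$ and $k=1+\log P$. Here $\|g\|_2\le\sqrt\delta$ on $\BB$, so some sign vector $\xi$ satisfies the required bound for all $p$, and we take $x=\pm\xi$. From now on, let $n\ge q^{15}$.

\medskip
1.~\emph{Splitting the functions by amplitude.}
Put $\lambda_j\coloneqq q^{-j}$ for $j\in\mathbb Z$, and let $J$ be the smallest integer with $\lambda_J\le1/(q\sqrt n)$. Then $J\le\log n$ and $\lambda_J>1/(q^2\sqrt n)$. With $\chi(t)\coloneqq\min\{(t-1)_+,1\}$ and $\Delta_j\coloneqq[\lambda_j,2\lambda_{j-1}]$, define for $j=1,\dots,J$
\[
g^p_{ij}(v)\coloneqq f_i^p(v)\bigl(\chi(|v|/\lambda_j)-\chi(|v|/\lambda_{j-1})\bigr),\qquad
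w_j(v)\coloneqq\tfrac13\bigl(|v|-2\operatorname{dist}(|v|,\Delta_j)\bigr)_+ .
\]
The function $w_j$ is $1$-Lipschitz and vanishes unless $\frac23\lambda_j<|v|<4\lambda_{j-1}$. The local Lipschitz constant of $g^p_{ij}$ at $v$ is at most $4|v|$ if $|v|\in\Delta_j$, and zero otherwise. Hence
\begin{equation}\label{eq:glip}
|g^p_{ij}(v+u)-g^p_{ij}(v)|\le12\,(w_j(v)+|u|)\,|u| .
\end{equation}
Both $g^p_{ij}$ and $w_j^2$ are $Cq\lambda_j$-Lipschitz and vanish for $|v|\le\lambda_j/2$. Further, $|g^p_{ij}|\le4q^2\lambda_j^2$. The sum over $j$ telescopes, so for $z\in\BB$
\begin{equation}\label{eq:rest}
\sum_i\Bigl|f_i^p(T_iz)-\sum_{j=1}^Jg^p_{ij}(T_iz)\Bigr|\le4n\lambda_J^2\le4/q^2 .
\end{equation}

\medskip
2.~\emph{Splitting the vectors.}
Let $\Pi_j$ be the projection onto $D_j\coloneqq\{u:\|u\|_\infty\le\lambda_j\}$ and $h_j\coloneqq\Id-\Pi_j$. By Moreau's decomposition, $h_j$ is the proximity operator of $\lambda_j$ times the synthesis norm. Let $z\in\BB$. For $u\in D_j$ we have $\langle h_j(z),u\rangle\le\langle h_j(z),\Pi_jz\rangle\le1$, and so
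\begin{equation}\label{eq:synth}
|\langle h_j(z),u\rangle|\le\|u\|_\infty/\lambda_j\quad\text{for all }u\in\HH .
\end{equation}
Since the sets $D_j$ decrease and contain zero, $\|h_j(z)\|\le\|z\|$ and $\|h_j(z)-h_{j'}(z)\|^2\le\|h_j(z)\|^2-\|h_{j'}(z)\|^2$ for $j'<j$. Consequently,
\begin{equation}\label{eq:orth}
\sum_{j=1}^J\|h_{j+1}(z)-h_{j-14}(z)\|^2\le15\|z\|^2 .
\end{equation}
The vectors $v=T_iz$ and $v'=T_ih_{j+1}(z)$ satisfy $|v-v'|\le\lambda_j/q$. Unless $|v|\in[\lambda_j/2,5\lambda_{j-1}]$, the functions $g^p_{ij}$ and $w_j$ vanish at both. If $|v|$ lies in this interval, which happens for at most two values of $j$, then $|v-v'|\le2|v|/q$. With \eqref{eq:glip} we conclude
\begin{equation}\label{eq:light}
\sum_i|g^p_{ij}(T_iz)-g^p_{ij}(T_ih_{j+1}(z))|\le\frac Cq,\qquad
\sum_{j=1}^J\sum_iw_j(T_ih_{j+1}(z))^2\le2\|z\|^2 .
\end{equation}

\medskip
3.~\emph{One range of amplitudes.}
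Fix $I\subseteq\{1,\dots,n\}$. Let $K=K_j$ be the largest power of two with $K\le\max\{1,n\lambda_j^2q^{-4}\}$. Then
\begin{equation}\label{eq:K}
K\le nq^4\lambda_j^2,\qquad n\,|g^p_{ij}|\le8q^6K .
\end{equation}
Let $\mathcal Z_j$ be the set of all $H\in\HH$ with $\|H\|\le q^4\sqrt K$ and $|\langle H,u\rangle|\le2K\|u\|_\infty/\lambda_{j-14}$ for all $u$. We claim that, with probability at least $\frac12$, all $p$, $j$, $H\in\mathcal Z_j$ and $W\in\HH$ satisfy
\begin{equation}\label{eq:block}
\Bigl|\sum_{i\in I}\xi_i\,g^p_{ij}(T_i(H+W))\Bigr|\le C\eta\,Q+\frac{CK}q,\qquad
Q\coloneqq\|W\|^2+\sum_{i\in I}w_j(T_i(H+W))^2 .
\end{equation}

Set $k\coloneqq nq^{-14}\ge q$, so that $\sqrt{\delta\log(e+n/k)}\le C\eta$. By Lemma~\ref{lem:cover}~i) and \eqref{eq:K}, the set $\mathcal Z_j$ splits into at most $e^k$ pieces of $\|\cdot\|_\infty$-diameter at most $Cq^{11}\sqrt{K/n}\le Cq^{13}\lambda_j$. Two points of the same piece satisfy
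\[
\|H-H'\|^2\le4K\|H-H'\|_\infty/\lambda_{j-14}\le CK/q .
\]
Choose a representative $H'$ in each piece. Let $g_i\coloneqq\frac1{12}g^p_{ij}(T_i\cdot)$ and $\omega_i\coloneqq w_j(T_i\cdot)$ for $i\in I$, and $g_i=\omega_i\coloneqq0$ otherwise. We apply Lemma~\ref{lem:chain} with center $H'$ and with every radius $R\ge\|\omega(H')\|_2$ of the form $R^2=4^aK/q\le q^8K$, $a=0,1,\dots$ The probability that one of these estimates fails is at most $CPJ\,e^{-k}\log q\le\frac12$. By \eqref{eq:K}, we have $\sqrt k\,\|g\|_2\le K/q$ everywhere.

Now let $H$ and $W$ be given. If $Q>q^7K$, then \eqref{eq:block} follows from \eqref{eq:K} and $\eta\ge1/q$. Otherwise, let $H'$ represent the piece of $H$. Both $\|H+W-H'\|^2$ and $\|\omega(H')\|_2^2$ are at most $C(Q+K/q)$. Hence one of our balls contains $H+W$ and has $R^2\le C(Q+K/q)$. This proves the claim.

\medskip
4.~\emph{Spread measures.}
All measures below are finitely supported probability measures. For a measure $\nu$ on $\BB$, put
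\[
m_{ij}\coloneqq\int|T_ih_{j+1}(z)|^2d\nu,\qquad
m_i\coloneqq\frac12\int|T_iz|^2d\nu+\frac1{2J}\sum_{j=1}^Jm_{ij}.
\]
Then $\sum_im_{ij}\le1$ and $\sum_im_i\le1$. With $t^2\coloneqq1/(\sqrt\delta\,n)$, we call $\nu$ \emph{spread on $I$} if $\sum_{i\in I}m_i^2\le110\,t^2$. We show that \eqref{eq:block} implies, for all such $\nu$ and all $p$,
\begin{equation}\label{eq:spread}
\Bigl|\sum_{i\in I}\xi_i\int f_i^p(T_iz)\,d\nu\Bigr|\le C\eta\int\|z\|^2d\nu+\frac{C\sqrt\delta}P .
\end{equation}

Fix $\xi$ and $j$, and draw $z_1,\dots,z_K$ independently from $\nu$. If $K\ge2$, set
\[
Z\coloneqq\sum_{l=1}^K\bigl(h_{j+1}(z_l)-\E h_{j+1}(z_l)\bigr),\qquad
H\coloneqq\sum_{l=1}^K\bigl(h_{j-14}(z_l)-\E h_{j-14}(z_l)\bigr).
\]
If $K=1$, set $Z\coloneqq h_{j+1}(z_1)$ and $H\coloneqq h_{j-14}(z_1)$. In both cases, $W\coloneqq Z-H$ satisfies
\[
\E\|W\|^2\le K\int\|h_{j+1}-h_{j-14}\|^2d\nu,\qquad\text{and}\qquad\E\|H\|^2\le K .
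\]
By \eqref{eq:synth} and Markov's inequality, $H\in\mathcal Z_j$ except with probability at most $q^{-8}$.

Since $\nu$ is spread, $\sum_{i\in I}m_{ij}^{3/2}\le(\sum_{i\in I}m_{ij}^2)^{1/2}\le CJt\le C\sqrt{q/n}$. Let $G_i$ be either $g^p_{ij}$ or $w_j^2$. For $K\ge2$, Lemma~\ref{lem:super} and $K\le n\lambda_j^2q^{-4}$ give
\begin{equation}\label{eq:add}
\sum_{i\in I}\Bigl|\frac1K\,\E G_i(T_iZ)-\int G_i(T_ih_{j+1})\,d\nu\Bigr|\le\frac{Cq\sqrt K}{\lambda_j}\sqrt{\frac qn}\le\frac C{\sqrt q}.
\end{equation}
For $K=1$ the left-hand side is zero. We now take the expectation of \eqref{eq:block}, using \eqref{eq:K} on the event $H\notin\mathcal Z_j$. After dividing by $K$ and applying \eqref{eq:add} on both sides, we arrive at
\[
\Bigl|\sum_{i\in I}\xi_i\int g^p_{ij}(T_ih_{j+1})\,d\nu\Bigr|
\le C\eta\int\Bigl(\|h_{j+1}-h_{j-14}\|^2+\sum_iw_j(T_ih_{j+1})^2\Bigr)d\nu+\frac C{\sqrt q}.
\]
Summing over $j$ and using \eqref{eq:rest}, \eqref{eq:orth}, \eqref{eq:light} and $J/\sqrt q\le\sqrt\delta/P$, we obtain \eqref{eq:spread}.

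\medskip
5.~\emph{Every measure is spread on one of few sets.}
Let $k_1\coloneqq2048\,\delta^{3/2}n\log q\ge1$. By Lemma~\ref{lem:cover}~i), the ball $2\BB$ splits into at most $e^{k_1}$ cells of $\|\cdot\|_\infty$-diameter at most $t$. Choose a representative in each cell. For two representatives $z',z''$, put
\[
I(z',z'')\coloneqq\{i:|T_iz'|\le t\text{ and }|T_iz''|\le t\}.
\]
The family $\mathcal I$ of these sets has at most $e^{2k_1}$ members. By \eqref{eq:bessel}, each of them omits at most $8/t^2=8\sqrt\delta\,n$ indices.

We claim that every $\nu$ is spread on some $I\in\mathcal I$. Let $Y',Y''$ be independent centered Gaussian vectors with covariance
\[
\frac12\int\Bigl(z\otimes z+\frac1J\sum_{j=1}^Jh_{j+1}(z)\otimes h_{j+1}(z)\Bigr)d\nu .
\]
Then $\E\|Y'\|^2\le1$ and $\E|T_iY'|^2=m_i$. By diagonalization,
\[
\PP(|T_iY'|\le2t)\le e^2\,\E e^{-|T_iY'|^2/(2t^2)}\le e^2(1+m_i/t^2)^{-1/2}.
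\]
The event $\Omega$ that $Y',Y''\in2\BB$ has probability at least $\frac12$. On $\Omega$, let $I\in\mathcal I$ be defined by the representatives of $Y'$ and $Y''$. Then $i\in I$ forces $|T_iY'|,|T_iY''|\le2t$. Thus $\E[1_\Omega\sum_{i\in I}m_i^2]\le e^4t^2\sum_im_i\le e^4t^2$. Since $2e^4<110$, the claim follows.

\medskip
6.~\emph{Minimax.}
Let $\Phi\subset\R^n$ be the convex hull of the vectors $\pm(f_i^p(T_iz))_i$ with $z\in\BB$ and $p\le P$. This set is compact, and each $\phi\in\Phi$ is the mean with respect to a measure on the triples $(\pm,p,z)$. Let $\Phi_I$ consist of those means for which the law of $z$ is spread on $I$, and set
\[
\Psi_I(\xi)\coloneqq\sup_{\phi\in\Phi_I}\sum_{i\in I}\xi_i\phi_i .
\]
We split a measure on triples according to the $2P$ labels $(\pm,p)$, and complete each part to a probability measure by mass at $z=0$. The parts remain spread on $I$. By Steps 3 and 4, we therefore have $\Psi_I(\xi)\le C\eta$ with probability at least $\frac12$.

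Since $|\phi_i|\le2m_i$, the convex function $\Psi_I$ is $21t$-Lipschitz. By Theorem~\ref{thm:tools}~ii) and a union bound, there is a sign vector $\xi$ with
\[
\Psi_I(\xi)\le C\eta+Ct\sqrt{k_1}\le C\eta\quad\text{for all }I\in\mathcal I .
\]
Let $\Theta$ be the convex hull of the indicator vectors of the sets in $\mathcal I$. By Step 5, the sets $\Phi_I$ cover $\Phi$. The minimax theorem now gives
\[
\min_{\theta\in\Theta}\max_{\phi\in\Phi}\sum_i\theta_i\xi_i\phi_i=\max_{\phi\in\Phi}\min_{\theta\in\Theta}\sum_i\theta_i\xi_i\phi_i\le C\eta .
\]
A minimizer $\theta\in[0,1]^n$ satisfies $\sum_i(1-\theta_i)\le8\sqrt\delta\,n$, so at least $n/2$ of its entries are at least $1-16\sqrt\delta$. Raising these entries to $1$ changes each sum by at most $16\sqrt\delta$. For one of the two signs, the resulting vector $x=\pm(\theta_i\xi_i)_i$ has at least $n/4$ entries equal to $-1$. As $\Phi$ is symmetric, this finishes the proof.
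\end{proof}

\section{On proximity operators of subframes}\label{sec:frames}

We now return to the operator \eqref{eq:op}. We treat general blockwise proximity operators first, then soft shrinkage, and finally the lower bound.

\subsection{Blockwise Proximity Operators}

Theorem~\ref{thm:main} has the following vector-valued form.

\begin{corollary}\label{cor:layer}
Let the families $A_i\colon\HH\to\KK_i$ and $B_i\colon\HH'\to\KK_i'$ both satisfy \eqref{eq:bessel}, and let $\sum_i(\|A_i\|_F^2+\|B_i\|_F^2)\le d$ with $d\ge1$. Let $\sigma_i\colon\KK_i\to\KK_i'$ be nonexpansive with $\sigma_i(0)=0$. For $0<\varepsilon\le\frac12$ and $0<r\le R$, there is $s\in[0,\infty)^n$ with at most
\begin{equation}\label{eq:size}
C\,\frac d{\varepsilon^2}\,\log\frac{\log(3dR/r)}\varepsilon
\end{equation}
nonzero entries such that $\|\sum_i(s_i-1)A_i^*A_i\|\le\varepsilon$ and
\[
\Bigl\|\sum_i(s_i-1)B_i^*\sigma_i(A_ix)\Bigr\|\le\varepsilon\max\{\|x\|,r\}\quad\text{for all }\|x\|\le R .
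\]
\end{corollary}

\begin{proof}
We apply Theorem~\ref{thm:main} with accuracy $\varepsilon/8$ to the operators $(x,y)\mapsto(A_ix,B_iy)$ and the systems $\varrho^{-1}\langle\sigma_i(\varrho u),w\rangle$, where $\varrho=2^pr\le4R$ and $p\ge1$. These systems are admissible by Example~\ref{ex:adm}, and their number is at most $C\log(3R/r)$. Given $x$, choose $\varrho$ with $2\|x\|\le\varrho\le4\max\{\|x\|,r\}$. Then use \eqref{eq:main} for $z=(x/\varrho,y)$ and all $\|y\|\le\frac12$.
\end{proof}

For instance, consider a network layer $x\mapsto B^{\mathrm T}\sigma(Ax+b)$ with nonzero matrices $A,B$ and componentwise $1$-Lipschitz activations, which may differ from neuron to neuron. After adjusting the output bias, it can be pruned to the width \eqref{eq:size} with error $\varepsilon\|A\|\|B\|\max\{\|x\|,r\}$ for $\|x\|\le R$. Here $d=\|A\|_F^2/\|A\|^2+\|B\|_F^2/\|B\|^2$ is the sum of the stable ranks.

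Now let $T=(T_i)_i\colon\HH\to\KK_1\times\dots\times\KK_n$ be injective, and let $\Prox=(\Prox_i)_i$, where $\Prox_i$ is the proximity operator of a proper, convex, lower semicontinuous function $\varphi_i$ on $\KK_i$. For $s\in[0,\infty)^n$, let $\KK_s$ be the product of the $\KK_i$ with $s_i>0$, equipped with the inner product $\sum_is_i\langle u_i,v_i\rangle$. Let $T_s\colon\HH\to\KK_s$ consist of the corresponding blocks of $T$. On $\KK_s$, the blockwise map $\Prox$ is the proximity operator of $\sum_is_i\varphi_i$. If $T_s$ is injective, then
\begin{equation}\label{eq:Fs}
T_s^\dagger\,\Prox\,T_s\,x=\Bigl(\sum_is_iT_i^*T_i\Bigr)^{-1}\sum_is_iT_i^*\,\Prox_i(T_ix),
\end{equation}
and this map is a proximity operator on $\HH_{T_s}$ by Theorem~\ref{thm:source}.

\begin{thm}\label{thm:prox}
Let $\dim\HH=d$, let $T$ be injective, and let $\Prox$ act blockwise with $\Prox(0)=0$. For $0<\varepsilon\le\frac12$ and $0<r\le R$, there is $s\in[0,\infty)^n$, whose number of nonzero entries is bounded by \eqref{eq:size}, such that
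\[
(1-\varepsilon)\|x\|_T^2\le\|x\|_{T_s}^2\le(1+\varepsilon)\|x\|_T^2\quad\text{for all }x\in\HH
\]
and
\[
\|T^\dagger\,\Prox\,Tx-T_s^\dagger\,\Prox\,T_sx\|_T\le\varepsilon\max\{\|x\|_T,r\}\quad\text{for all }\|x\|_T\le R .
\]
\end{thm}

\begin{proof}
The Moore--Penrose inverse of an injective operator does not depend on the inner product of its domain. We may therefore work in $\HH_T$, where $\sum_iT_i^*T_i=\Id$ and $\sum_i\|T_i\|_F^2=d$. Apply Corollary~\ref{cor:layer} with $A_i=B_i=T_i$, $\sigma_i=\Prox_i$, with $2d$ in place of $d$ and with accuracy $\varepsilon/4$. Then $M\coloneqq\sum_is_iT_i^*T_i$ satisfies $\|M-\Id\|\le\varepsilon/4$, which gives the first claim. Let $F$ and $F_s$ denote the maps \eqref{eq:op} and \eqref{eq:Fs}. Then
\begin{equation}\label{eq:diff}
F_s(x)-F(x)=M^{-1}\Bigl(\sum_i(s_i-1)T_i^*\,\Prox_i(T_ix)+(\Id-M)F(x)\Bigr).
\end{equation}
Since $\|M^{-1}\|\le2$ and $\|F(x)\|_T\le\|x\|_T$, the second claim follows.
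\end{proof}

If $\Prox(0)\ne0$, the same proof applies to $\sigma_i=\Prox_i-\Prox_i(0)$. The estimate then holds after adding a constant vector to the pruned operator.

\subsection{Frame Soft Shrinkage}

Let $S_\lambda(u)\coloneqq\operatorname{sgn}(u)(|u|-\lambda)_+$ act componentwise. For this operator, one subframe serves all inputs and all thresholds.

\begin{corollary}\label{cor:soft}
Let $T\in\R^{n\times d}$ have rank $d$, and let $0<\varepsilon\le\frac12$. There is $s\in[0,\infty)^n$ with at most $Cd\,\varepsilon^{-2}\log(\log(3n)/\varepsilon)$ nonzero entries such that $T_s$ is injective and
\[
\|T^\dagger S_\lambda Tx-T_s^\dagger S_\lambda T_sx\|_T\le\varepsilon\|x\|_T\quad\text{for all }x\in\R^d,\ \lambda\ge0 .
\]
\end{corollary}

\begin{proof}
We apply Theorem~\ref{thm:main} on $\HH_T\times\HH_T\times\R$ to the operators $(x,y,\tau)\mapsto(T_ix,T_iy,\tau/\sqrt n)$, whose squared Frobenius norms sum to $2d+1$. We use the systems $S_{\lambda'}(u)\,w$, where $\lambda'$ is zero or of the form $\varepsilon n^{-1/2}(1+\varepsilon)^p\le1$ with $p=0,1,\dots$ Their number is at most $C\varepsilon^{-1}\log(3n/\varepsilon)$, which gives the stated size. The first estimate in \eqref{eq:main} yields $\|M-\Id\|\le\varepsilon$ and $\sum_is_i\le2n$.

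By homogeneity, it suffices to consider $\|x\|_T=\frac12$. For $\lambda>1$ both operators vanish at $x$. For $\lambda\le1$, the largest grid value $\lambda'\le\lambda$ satisfies $|S_\lambda(u)-S_{\lambda'}(u)|\le\varepsilon|u|+\varepsilon/\sqrt n$. By \eqref{eq:main} and the Cauchy--Schwarz inequality, we get $|\sum_i(s_i-1)S_\lambda(T_ix)\,T_iy|\le C\varepsilon$ for all $\|y\|_T\le\frac12$. Now use \eqref{eq:diff} and replace $\varepsilon$ by $c\varepsilon$.
\end{proof}

We do not claim that the double logarithm is needed for soft shrinkage itself.

\subsection{Necessity of the Double Logarithm}

The next theorem shows that Theorem~\ref{thm:prox} with $r=R=1$ is optimal in the stated range of $\varepsilon$, even if the synthesis vectors of the retained components may be chosen freely. The first step of the proof is a variant of known lower bounds for sparse strategies in matrix games \cite{Alt,KY}.

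\begin{thm}\label{thm:lower}
Let $d$ be sufficiently large and $(\log d)^{-1/12}\le\varepsilon\le\frac1{48}$. There exist the analysis operator $T$ of a finite Parseval frame of $\R^d$ and a componentwise proximity operator $\Prox$ with $\Prox(0)=0$ that have the following property. If an index set $\Sigma$ and vectors $y_\iota\in\R^d$ satisfy
\[
\Bigl\|T^\dagger\,\Prox\,Tx-\sum_{\iota\in\Sigma}(\Prox\,Tx)_\iota\,y_\iota\Bigr\|\le\varepsilon\quad\text{for all }\|x\|\le1,
\]
then $|\Sigma|\ge c\,d\,\varepsilon^{-2}\log\log d$.
\end{thm}

\begin{proof}
Set $\beta\coloneqq24\varepsilon\le\frac12$, $J\coloneqq\lfloor\frac14\log d\rfloor$ and $k\coloneqq\lfloor\log J/(4\beta^2)\rfloor$. For large $d$ we have $1\le k\le J^{1/5}$ and $4J\cdot16^J\le d$.

1.~There is a matrix $(\zeta_{ij})\in\{-1,1\}^{J\times J}$ with two properties: every column has mean at least $\beta/2$, and for every $s\in\R^J$ with at most $k$ nonzero entries, some column $j$ satisfies $\sum_is_i\zeta_{ij}\le0$.

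To see this, draw the entries independently with mean $\beta$. The first property fails with probability at most $Je^{-J\beta^2/8}$. For the second one, fix $k$ rows and a set $D=\{\zeta\in\{-1,1\}^k:\langle s,\zeta\rangle\le0\}$. Let $\mu$ be the law of a column restricted to these rows. By symmetry and the Cauchy--Schwarz inequality,
\[
\tfrac14\le\bigl(2^{-k}|D|\bigr)^2\le\mu(D)\sum_\zeta\frac{4^{-k}}{\mu(\zeta)}=\mu(D)\,(1-\beta^2)^{-k}\le\mu(D)\sqrt J .
\]
So all columns miss $D$ with probability at most $e^{-\sqrt J/4}$. There are at most $J^k$ choices of rows. By the Sauer--Shelah lemma, there are at most $(2^k+1)^k$ sets $D$, since half-spaces through the origin of $\R^k$ have VC dimension at most $k$. As $k\le J^{1/5}$, the total failure probability is less than one for large $d$.

2.~Put $\vartheta_{i,2j}\coloneqq\zeta_{ij}$ and $\vartheta_{i,2j-1}\coloneqq-\zeta_{ij}$. Let $\sigma_i$ be the odd function that interpolates linearly between $\sigma_i(0)=0$ and the values
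\[
\sigma_i(2^{-a})=2^{-a}\bigl(\tfrac12+\tfrac16\vartheta_{ia}\bigr),\qquad a=1,\dots,2J,
\]
and that is constant on $[\frac12,\infty)$. All its slopes lie in $[0,1]$, so $\sigma_i$ is a proximity operator. Our frame consists of the vectors $e_p/\sqrt J$, indexed by $(p,i)\in\{1,\dots,d\}\times\{1,\dots,J\}$, and we set $\Prox_{p,i}(u)\coloneqq\sigma_i(\sqrt J\,u)/\sqrt J$. Then
\[
(T^\dagger\,\Prox\,Tx)_p=\frac1J\sum_{i=1}^J\sigma_i(x_p).
\]

3.~Suppose that $|\Sigma|\le d(k+1)/2$. The approximation error has the form $\sum_pE_p(x_p)$ with odd functions $E_p\colon\R\to\R^d$. At least $d/2$ coordinates $p$ occur in at most $k$ pairs of $\Sigma$. For such $p$, put $s_i\coloneqq\langle y_{p,i},e_p\rangle/\sqrt J$ if $(p,i)\in\Sigma$, and $s_i\coloneqq0$ otherwise. Then
\[
2^a\langle E_p(2^{-a}),e_p\rangle=\frac12\Bigl(1-\sum_is_i\Bigr)+\frac16\Bigl(\frac1J\sum_i\vartheta_{ia}-\sum_is_i\vartheta_{ia}\Bigr).
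\]
Choose the column $j$ for this $s$ as in Step 1. For $a=2j$ and $a=2j-1$, the last term has opposite signs and modulus at least $\beta/12=2\varepsilon$. Hence $\|E_p(2^{-a})\|\ge2\varepsilon\,2^{-a}$ for some $a=a(p)$.

Some value $a$ is shared by at least $d/(4J)\ge4^a$ coordinates. Let $x$ have independent random entries $\pm2^{-a}$ on $4^a$ of them and zeros elsewhere. Then $\|x\|=1$, and since the $E_p$ are odd,
\[
\E\Bigl\|\sum_pE_p(x_p)\Bigr\|^2=\sum_{p:\,x_p\ne0}\|E_p(2^{-a})\|^2\ge4\varepsilon^2 .
\]
This contradicts the assumed accuracy. Thus $|\Sigma|>d(k+1)/2\ge d\log J/(8\beta^2)$.
\end{proof}

\end{document}
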